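\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathcal F}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Hthr}{\mathcal H_{\rm thr}}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\PBE}{\overline{\mathrm{PBE}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Value Error Bounds for the Generalized Projected Bellman Error\\
without Contraction or Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy value estimation often minimizes a Bellman error projected onto an
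auxiliary class $\Hs$. Patterson, White and White bound the value error of the
solution when the value class is convex and the projected Bellman operator is a
contraction. We remove both assumptions. It suffices that $\Hs$ contain
soft-thresholded differences of value functions, which for linear features costs
one extra parameter. Every minimizer is then within an explicit factor of the
best approximation, under every positive state weighting. For a class bounded by
$B$ with approximation error $\eps$, discount $\gamma<1$ and weighted transition
norm $c$, a method based on the same objective has value error arbitrarily close
to, or below,
\[
\inf_{n\ge0}\ \Big(\sqrt{1+c^2+\dots+c^{2n}}\;\eps+2\gamma^nB\Big).
\]
In the worst case, no estimator that sees states only through their features
improves on this by more than a factor of three. The upper bounds extend to
control. Under the original contraction assumption we also find the optimal
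constants, both for the projected fixed point and for arbitrary larger linear
projection sets.
\end{abstract}

\noindent\textbf{Keywords:} Off-policy learning, Projected Bellman error,
Approximation factors

\section{Introduction}

Value functions are usually learned within a class $\F$ that does not contain
the true value function $v_\pi$. The learner also cannot minimize the value error
$\|v-v_\pi\|_d$ directly, and minimizes a surrogate built from Bellman errors
instead. A basic requirement for such a surrogate is that its solution be
accurate whenever the approximation error
$\eps=\inf_{f\in\F}\|f-v_\pi\|_d$ is small.

Patterson, White and White \cite{pww} organize many surrogates into one family,
the generalized projected Bellman error ($\PBE$), indexed by a state weighting
$d$ and a projection set $\Hs$. Their main theorem \cite[Section 6.1]{pww}
concerns the projected fixed point $v$ on a convex class $\F$. Write $c_d$ for
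the weighted norm of the discounted transition operator, and $c_{\F,d}$ for the
corresponding constant of the projected operator on $\F$. The theorem states
that if $c_{\F,d}<1$, then
\begin{equation}\label{eq:old}
\|v-v_\pi\|_d\le C\eps,\qquad
C=\begin{cases}1/(1-c_d)&\text{if }c_d<1,\\
(1+c_d)/(1-c_{\F,d})&\text{if }c_d\ge1.\end{cases}
\end{equation}
Off-policy, the hypothesis can fail, and the fixed point can then be arbitrarily
poor \cite{kolter}. In this paper we show that a small nonlinear enlargement of
$\Hs$ gives a guarantee without that hypothesis, and we determine how good such
a guarantee can be.

\subsection{A Brief History of Value Error Bounds}

The first bounds were for linear classes. When $c_d<1$, the temporal difference
(TD) fixed point has approximation factor $(1-c_d^2)^{-1/2}$ \cite{tvr97,tvr99}.
Yu and Bertsekas \cite{yu} and Scherrer \cite{scherrer} gave instance-dependent
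factors, and Mou, Pananjady and Wainwright \cite{mou} proved matching upper and
lower bounds. Amortila, Jiang and Szepesv\'ari \cite{ajs} treated general
off-policy weightings. Their factor grows like the inverse of the smallest
singular value of the normalized TD matrix, and so diverges in Kolter's example.

For nonlinear classes, one line of work changes the weighting or assumes that it
is favorable. Van der Laan and Kallus \cite{vk} reweight by an occupancy ratio
to make $c_d<1$, and obtain the first case of \eqref{eq:old} for closed convex
classes. Van der Laan, Syrgkanis and Kallus \cite{vsk} test Bellman errors
against pairwise differences in a finite class. They need either a coercivity
condition or an estimated occupancy ratio.

A second line keeps the weighting and restricts the dynamics. Antos,
Szepesv\'ari and Munos \cite{antos} need the class to approximate Bellman
backups, and Zanette \cite{zanette} needs a realizable class that captures a
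fixed fraction of every Bellman error. The closest work to ours is the
tournament of Xie and Jiang \cite{bvft}, which projects onto partitions
generated by pairs of candidates. It needs no contraction. Its guarantee assumes
that all transition probabilities are bounded by a constant times $d$, and its
main theorem measures approximation error in the maximum norm.

\subsection{Revisiting the Choice of Projection Set}

Both extreme choices of $\Hs$ have a defect. Taking $\Hs=\F$ can hide a large
Bellman error. Taking all functions of the state gives an objective that cannot
be identified from feature observations. Patterson et al.\ suggest a set
slightly larger than $\F$, perhaps with one more feature
\cite[Section 5.1]{pww}, and leave the choice as an open question.

We find that a slightly larger set does suffice, provided it is nonlinear. The
Bellman operator contracts in the maximum norm, whatever the weighting. A test
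function supported on the states where two candidates differ by more than $t$
can exploit this, because the part of their difference of size at most
$t/\gamma$ is mapped to something of size at most $t$. Testing an equation
against such truncations is Stampacchia's method from elliptic equations
\cite{stampacchia}. Thresholded disagreement between candidates was used for
misspecified regression by Amortila, Cao and Krishnamurthy \cite{dbr}.

\subsection{Contributions}

\begin{enumerate}
\item We bound the value error of any function by its $\PBE$ under a
thresholded projection set, with no assumption on $\F$
(Theorem~\ref{thm:main}). This gives a bound of the form \eqref{eq:old} for every
class and every positive weighting (Corollary~\ref{cor:min}). For Lipschitz,
monotone and similar classes, the theorem applies to the original fixed point
(Corollary~\ref{cor:fixed}).
\item Under contraction, we replace both constants in \eqref{eq:old} by smaller,
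optimal ones. We do the same for all subspaces $\Hs\supseteq\F$
(Theorem~\ref{thm:contract}).
\item We determine the optimal value error for feature-based estimators within
a factor of three (Theorems~\ref{thm:lower} and~\ref{thm:alg}). We also show that
a few extra linear features cannot replace the thresholds
(Proposition~\ref{prop:linear}).
\item We extend the contraction-free bounds to the control objective of
\cite{pww}.
\end{enumerate}
All results concern population objectives, as \eqref{eq:old} does.

\section{Problem Setting and Background}

Let $\mathcal S$ be a finite state space and $d$ a probability distribution on
it with full support. We write $\ip{u}{v}=\sum_sd(s)u(s)v(s)$, and $\|\cdot\|$
for the induced norm $\|\cdot\|_d$. Note that $\|u\|\le\|u\|_\infty$. Adjoints
and projections $\Pi$ are taken in this inner product.

Each transition carries a discount $\gamma(s,a,s')\in[0,\gamma]$, where
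$0<\gamma<1$, and discount zero encodes termination. For the target policy
$\pi$, let $r$ be the expected reward and let
\[
P(s,s')=\sum_a\pi(a|s)\Pr(s'|s,a)\,\gamma(s,a,s'),\qquad
\T v=r+Pv,\qquad L=I-P .
\]
Then $v_\pi=\T v_\pi$. Let $c>0$ be any upper bound on $c_d=\|P\|$. For all $v,w$,
\begin{equation}\label{eq:two}
\|\T v-\T w\|_\infty\le\gamma\|v-w\|_\infty,\qquad
\|\T w-v_\pi\|\le c\,\|w-v_\pi\| .
\end{equation}
We do not assume $c<1$. For example, suppose $d$ is stationary for a behavior
policy $b$ with $\pi(a|s)\le\rho_{\max}b(a|s)$. Jensen's inequality gives
$\|Pv\|^2\le\gamma^2\rho_{\max}\|v\|^2$, so we may take
$c=\gamma\sqrt{\rho_{\max}}$.

For a set $\Hs$ containing $0$, the generalized $\PBE$ in its conjugate form
\cite{dai,pww} is
\[
\PBE_\Hs(v)=\sup_{h\in\Hs}\ \big(2\ip{\T v-v}{h}-\|h\|^2\big).
\]
It lies between $0$ and $\|\T v-v\|^2$, and equals $\|\Pi_\Hs(\T v-v)\|^2$ when
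$\Hs$ is a subspace.

The value class $\F$ is any nonempty set of functions. We call it
\emph{$B$-bounded} if $\|f\|_\infty\le B$ for all $f\in\F$. Our bounds use the
quantities
\[
\Gamma_n=\Big(\sum_{k=0}^{n}c^{2k}\Big)^{1/2},\qquad
G_n=\sum_{k=0}^{n-1}c^k,\qquad
U=\inf_{n\ge0}\big(\Gamma_n\eps+2\gamma^nB\big).
\]
As in \cite{pww}, each upper bound transfers to an evaluation weighting
$d_{\rm eval}$ after multiplication by $\max_s\sqrt{d_{\rm eval}(s)/d(s)}$.

\section{Bounding Value Error without a Contraction}\label{sec:main}

We first prove an inequality that holds for an arbitrary function $v$. We then
apply it to minimizers of the $\PBE$ and to the projected fixed point.

\subsection{Upper Bound when $\Hs$ Contains Thresholded Differences}

\begin{definition}[Thresholded Projection Set]
For $t\ge0$ let $\psi_t(y)=\operatorname{sign}(y)\max\{|y|-t,0\}$, applied to
functions state by state. Define
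\[
\Hs_v=\{\lambda\,\psi_t(f-v):\ f\in\F,\ t\ge0,\ \lambda\in[0,1]\},\qquad
\Hthr=\bigcup_{v\in\F}\Hs_v .
\]
\end{definition}

The set $\Hthr$ does not depend on the dynamics or the weighting. Suppose $\F$ is
linear in features $x(s)$. Since $\lambda\psi_t(y)=\psi_{\lambda t}(\lambda y)$,
the members of $\Hthr$ are then the functions $s\mapsto\psi_t(\theta^\top x(s))$.
The threshold $t$ is the only parameter added to the linear $\PBE$.

\begin{theorem}\label{thm:main}
Let $v$ be any function and let $\Hs\supseteq\Hs_v$. For every $f\in\F$ and
every integer $n\ge0$,
\begin{equation}\label{eq:main}
\underbrace{\|v-v_\pi\|}_{\text{Value error}}\ \le\
\Gamma_n\,\|f-v_\pi\|+G_n\sqrt{\PBE_\Hs(v)}+\gamma^n\|v-f\|_\infty .
\end{equation}
\end{theorem}

No term measures how well $\Hs$ approximates the Bellman error, in contrast to
\cite[Section 6.2.2]{pww}. The proof constructs functions
$w_0=f,w_1,w_2,\dots$ that approach $v$ geometrically in the maximum norm, while
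their weighted distance to $v_\pi$ grows at a controlled rate. We need two
lemmas.

\begin{lemma}\label{lem:obtuse}
If $\ip{y-p}{f-p}\le0$, then
$\|p-v_\pi\|^2\le\|f-v_\pi\|^2+\|y-v_\pi\|^2$.
\end{lemma}
\begin{proof}
Translate so that $v_\pi=0$. Expanding both sides verifies that
\[
\|f\|^2+\|y\|^2-\|p\|^2=\|f+y-p\|^2-2\ip{y-p}{f-p},
\]
and the right side is nonnegative.
\end{proof}

The next lemma is one step of the construction. It lets the Bellman target come
from a second function $\bar v$, which we use in Section~\ref{sec:alg}.

\begin{lemma}\label{lem:step}
Let $f\in\F$ and $\eta,\tau\ge0$. Suppose $v$ and $\bar v$ satisfy
\begin{equation}\label{eq:small}
2\ip{\T\bar v-v}{h}-\|h\|^2\le\eta^2\qquad\text{for all }h\in\Hs_v .
\end{equation}
Then for every $\bar w$ with $\|\bar w-\bar v\|_\infty\le\tau$ there is a $w$ with
\[
\|w-v\|_\infty\le\gamma\tau,\qquad
\|w-v_\pi\|\le\sqrt{\|f-v_\pi\|^2+c^2\|\bar w-v_\pi\|^2}+\eta .
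\]
\end{lemma}
\begin{proof}
Put $t=\gamma\tau$, $h=\psi_t(f-v)$ and $w=f-h$. Then $w-v$ is $f-v$ clipped to
$[-t,t]$, which gives the first claim.

\textbf{Case 1}: $\|h\|\le\eta$. Then $\|w-v_\pi\|\le\|f-v_\pi\|+\eta$, and we
are done.

\textbf{Case 2}: $\|h\|>\eta$. Applying \eqref{eq:small} to $\lambda h$ gives
$\ip{\T\bar v-v}{h}\le\eta^2/(2\lambda)+\lambda\|h\|^2/2$ for
$\lambda\in(0,1]$. The infimum over $\lambda$ yields
\begin{equation}\label{eq:corr}
\ip{\T\bar v-v}{h}\le\eta\|h\| .
\end{equation}
At every state where $h\ne0$ we have $w-v=t\operatorname{sign}(h)$. By
\eqref{eq:two}, $|\T\bar w-\T\bar v|\le t$ at every state. Hence, state by state,
\[
(\T\bar w-\T\bar v)\,h\le t|h|=(w-v)\,h .
\]
Averaging under $d$ and rearranging gives
\[
\ip{\T\bar w-w}{h}\le\ip{\T\bar v-v}{h}\le\eta\|h\| .
\]
Let $p=w+\eta h/\|h\|$. Then $\ip{\T\bar w-p}{h}\le0$, and
$f-p=(1-\eta/\|h\|)h$ is a positive multiple of $h$. Lemma~\ref{lem:obtuse} with
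$y=\T\bar w$, followed by \eqref{eq:two}, gives
$\|p-v_\pi\|^2\le\|f-v_\pi\|^2+c^2\|\bar w-v_\pi\|^2$. The claim follows because
$\|w-p\|=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta^2=\PBE_\Hs(v)$ and $\eps_f=\|f-v_\pi\|$. We show by induction that for
each $k$ there is a $w_k$ with
\begin{equation}\label{eq:induct}
\|w_k-v\|_\infty\le\gamma^k\|f-v\|_\infty,\qquad
\|w_k-v_\pi\|\le\Gamma_k\eps_f+G_k\eta .
\end{equation}
Take $w_0=f$. Given $w_k$, apply Lemma~\ref{lem:step} with $\bar v=v$ and
$\bar w=w_k$. The resulting $w_{k+1}$ satisfies the first inequality. By the
triangle inequality in $\R^2$, it also satisfies
\begin{align*}
\|w_{k+1}-v_\pi\|
&\le\sqrt{\eps_f^2+c^2(\Gamma_k\eps_f+G_k\eta)^2}+\eta\\
&\le\sqrt{1+c^2\Gamma_k^2}\;\eps_f+(cG_k+1)\eta
=\Gamma_{k+1}\eps_f+G_{k+1}\eta .
\end{align*}
Finally, $\|v-v_\pi\|\le\|v-w_n\|_\infty+\|w_n-v_\pi\|$.
\end{proof}

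\subsection{Upper Bound for Minimizers of the $\PBE$}

To obtain a purely multiplicative bound, we compare the two norms on $\F-\F$.

\begin{definition}[Leverage Constant]
Let $\Lambda\ge1$ be the smallest number with
$\|f-f'\|_\infty\le\Lambda\|f-f'\|$ for all $f,f'\in\F$.
\end{definition}

This constant is always finite, since $\Lambda^2\le1/\min_sd(s)$. For a linear
class with independent features,
$\Lambda^2=\max_sx(s)^\top\mathbb E_d[xx^\top]^{-1}x(s)$, which need not grow
with the number of states.

\begin{corollary}\label{cor:min}
Let $\F$ be arbitrary, let $\Hs\supseteq\Hthr$, and let $v$ minimize $\PBE_\Hs$
over $\F$.
\begin{enumerate}
\item[(a)] If $\F$ is $B$-bounded, then
$\|v-v_\pi\|\le3G_{n+1}\eps+2\gamma^nB$ for every $n\ge0$.
\item[(b)] With $n=\lceil\log(2\Lambda)/\log(1/\gamma)\rceil$, we have
$\|v-v_\pi\|\le6G_{n+1}\eps$. In particular, for $c>1$,
\begin{equation}\label{eq:mult}
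\|v-v_\pi\|\le\frac{6c^2}{c-1}\,(2\Lambda)^{\beta}\,\eps,\qquad
\beta=\frac{\log c}{\log(1/\gamma)} .
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
For each $f\in\F$,
\[
\PBE_\Hs(v)\le\PBE_\Hs(f)\le\|\T f-f\|^2\le(1+c)^2\|f-v_\pi\|^2 .
\]
Also $\Gamma_n\le G_{n+1}$ and $(1+c)G_n=G_n+G_{n+1}-1\le2G_{n+1}-1$. So
Theorem~\ref{thm:main} gives
\[
\|v-v_\pi\|\le(3G_{n+1}-1)\|f-v_\pi\|+\gamma^n\|v-f\|_\infty .
\]
For (a), use $\|v-f\|_\infty\le2B$ and take the infimum over $f$. For (b), the
choice of $n$ makes $\gamma^n\Lambda\le1/2$, so the last term is at most
$\frac12(\|v-v_\pi\|+\|f-v_\pi\|)$. Rearrange and take the infimum. When $c>1$,
we have $G_{n+1}\le c^{n+1}/(c-1)$ and $c^n\le c\,(2\Lambda)^\beta$.
\end{proof}

In Kolter's example \cite{kolter}, $d$ approaches a positive weighting at which
the TD matrix is singular. The factors in \eqref{eq:old} and in \cite{ajs} are
then unbounded or undefined. Both $c_d$ and $\Lambda$ stay bounded, and hence so
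does the factor in part (b).

\medskip\noindent\textbf{Remark:}
For a bounded class, $\lambda\psi_t(f-f')$ is Lipschitz in $(f,f',t,\lambda)$ in
the maximum norm, and only $t\le2B$ matters. A cover of $\Hthr$ therefore needs
only two covers of $\F$ and two scalar grids. Each term of the objective is an
expectation over a single transition, so no double sampling arises. If
estimation or optimization leaves an excess objective of $\xi^2$, the proof
above adds $G_n\xi$ to the bound in (a).

\subsection{Upper Bound for the Projected Fixed Point}

For some convex classes the thresholded tests are already implicit in the
projection. The solution analyzed in \cite{pww} then needs no modification.

\begin{corollary}\label{cor:fixed}
Let $\F$ be closed, convex and $B$-bounded. Suppose that
$f'+\psi_t(f-f')\in\F$ for all $f,f'\in\F$ and $t\ge0$. Then a fixed point
$v=\Pi_\F\T v$ exists, and every fixed point satisfies $\|v-v_\pi\|\le U$.
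\end{corollary}
\begin{proof}
Existence follows from Brouwer's theorem. For $h\in\Hs_v$ we have $v+h\in\F$, so
\[
2\ip{\T v-v}{h}-\|h\|^2=\|\T v-v\|^2-\|\T v-(v+h)\|^2\le0 .
\]
Thus $\PBE_{\Hs_v}(v)=0$, and Theorem~\ref{thm:main} applies.
\end{proof}

The function $f'+\psi_t(f-f')$ equals $\max\{f-t,\min\{f',f+t\}\}$ and lies
between $f$ and $f'$. Maxima, minima and constant shifts preserve any constraint
of the form $f(s)-f(s')\le\ell(s,s')$. The corollary therefore covers every class
defined by such constraints together with $\|f\|_\infty\le B$. Examples are
Lipschitz functions for any metric, monotone functions for any partial order,
and state aggregations. For aggregation, stability in the maximum norm is
classical \cite{gordon}. The bound here uses only the weighted approximation
error.

\section{Optimal Constants under a Contraction}\label{sec:contract}

We now return to the setting of \eqref{eq:old}. The upper bounds in this section
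also allow discounts equal to one, provided $v_\pi$ exists.

\begin{assumption}[One-sided Contraction]\label{ass:one}
There is a $\nu\in[0,1)$ with $\ip{Pz}{z}\le\nu\|z\|^2$ for all $z\in\F-\F$.
\end{assumption}

If $c<1$, this holds with $\nu=c$. The constant $c_{\F,d}$ of \cite{pww} is
defined by $\|\Pi_\F Pz\|\le c_{\F,d}\|z\|$ on $\F-\F$, so for a subspace we may
take $\nu=c_{\F,d}$. By scaling $z$, the same holds for any convex $\F$ with $0$
in its relative interior. The argument in \cite{pww} treats $\Pi_\F$ as linear,
so we compare with the second case of \eqref{eq:old} only for such classes.

\begin{theorem}\label{thm:contract}
Let $\F$ be closed and convex, and let Assumption~\ref{ass:one} hold.
\begin{enumerate}
\item[(a)] If $v=\Pi_\F\T v$, then $\|v-v_\pi\|\le C_0\eps$, where
\[
C_0=\frac{\sqrt{1-2m+c^2}}{1-m},\qquad m=\min\{\nu,c^2\}.
\]
\item[(b)] If $v$ minimizes $\PBE_\Hs$ over $\F$ for a subspace
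$\Hs\supseteq\F-\F$, then $\|v-v_\pi\|\le C_1\eps$. If $c<1$, then also
$\|v-v_\pi\|\le C_2\eps$. Here
\[
C_1=\frac{c+\sqrt{c^2+4(1-\nu)}}{2(1-\nu)},\qquad C_2=\frac{1+c^2}{1-c^2}.
\]
\item[(c)] For $\nu\in(0,1)$, the constant $C_0$ cannot be lowered for any $c>0$,
and $C_1$ cannot be lowered for any $c\ge1$. For $c<1$, $C_2$ is the best
constant in (b) that depends on $c$ alone.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $f\in\F$, and put $e=v-v_\pi$ and $z=v-f$. We may assume $e,z\ne0$. In each
part we find a vector $g$ with $\ip{e}{g}\le0<\ip{z}{g}$. Let $\vartheta<\pi/2$
be the angle between $z$ and $g$. The angle between $e$ and $z$ is then at least
$\pi/2-\vartheta$, so $\|e-z\|\ge\|e\|\cos\vartheta$. That is,
\begin{equation}\label{eq:angle}
\|v-v_\pi\|\le K\|f-v_\pi\|,\qquad K=\frac{\|z\|\,\|g\|}{\ip{z}{g}} .
\end{equation}
Since $K$ is scale invariant, we normalize $\|z\|=1$ when bounding it.

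\textbf{Part (a).} Optimality of the projection gives
$\ip{Le}{z}=\ip{v-\T v}{v-f}\le0$, so take $g=L^*z$. With $\mu=\ip{Pz}{z}\le\nu$,
we have $\ip{z}{g}=1-\mu$ and $\|g\|^2\le1-2\mu+c^2$. The function
$(1-2\mu+c^2)/(1-\mu)^2$ has derivative $2(c^2-\mu)/(1-\mu)^3$. Its maximum over
$\mu\le\nu$ is therefore at $\mu=m$.

\textbf{Part (b).} Let $h=\Pi_\Hs Lz=z-\Pi_\Hs Pz$ and $g=L^*h$. The objective
equals $\|\Pi_\Hs Le\|^2$ and cannot decrease as $v$ moves toward $f$, so
$\ip{e}{g}\le0$. Also $\ip{z}{h}=\ip{z}{Lz}\ge1-\nu$, so $h\neq 0$ and
$\ip{z}{g}=\|h\|^2>0$. Hence $K=\|g\|/\|h\|^2$, and the unit vector $u=g/\|g\|$
has $\ip{z}{u}=1/K$. Expanding the square,
\begin{equation}\label{eq:invert}
\|Kh-u\|^2=\frac{\|g\|^2-2\ip{h}{g}+\|h\|^2}{\|h\|^2}
=\frac{\|h-g\|^2}{\|h\|^2}.
\end{equation}
This is at most $c^2$ because $h-g=P^*h$. Therefore
\[
(1-\nu)K-1/K\le\ip{z}{Kh-u}\le c,
\]
which gives $K\le C_1$. Since $\|z-h\|\le c$, we also have
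\[
\sqrt{K^2-1}=\|Kz-u\|\le K\|z-h\|+\|Kh-u\|\le c(K+1).
\]
So $K-1\le c^2(K+1)$, which gives $K\le C_2$ when $c<1$.

Part (c) is proved in Appendix~\ref{app:proofs}.
\end{proof}

These constants are strictly smaller than those in \eqref{eq:old}. For $c<1$,
both $C_0\le(1-c^2)^{-1/2}$ and $C_2$ are below $1/(1-c)$. For $c\ge1$, both
$C_0$ and $C_1$ are below $(1+c)/(1-\nu)$. Part (b) also makes explicit the bound
for $\Hs\supseteq\F$, which \cite[Section 6.2.1]{pww} expresses through the norm
of an oblique projection.

For subspaces, part (a) follows from the factor in \cite{mou}. The extension to
convex sets uses the variational inequality view of \cite{bertsekas}. Inequality
\eqref{eq:angle} is a one-sided version of the oblique projection argument in
\cite{scherrer,xu}, and $C_2$ is the classical Kantorovich--Wielandt constant for
condition number $(1+c)/(1-c)$.

\medskip\noindent\textbf{Remark:}
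The minimizer in Corollary~\ref{cor:min} also benefits from
Assumption~\ref{ass:one}, even for nonconvex $\F$, through the test with $t=0$ as
in \cite{vsk}. Let $z=v-f$ and $\eta=(1+c)\|f-v_\pi\|$. Either $\|z\|\le\eta$, or
\eqref{eq:corr} gives $\ip{L(v-v_\pi)}{z}\le\eta\|z\|$ and hence
$(1-\nu)\|z\|^2\le\ip{Lz}{z}\le2\eta\|z\|$. Its factor is thus at most
$1+2(1+c)/(1-\nu)$.

\section{Understanding the Limits of Other Objectives}\label{sec:lower}

We next ask whether another objective could do better than the bounds of
Section~\ref{sec:main}, and whether a linear projection set could do as well.

\subsection{Lower Bound for All Identifiable Objectives}

Suppose $\F$ consists of functions of features $x(s)$. Call an estimator
\emph{feature-based} if it returns a function of the features, and depends on
the problem only through the law of $(x(S),R,\gamma(S,A,S'),x(S'))$ with
$S\sim d$ and $A\sim\pi$. It may also know $c,\gamma,\eps$ and $B$. This is the
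aliased model of \cite{ajs}. It includes minimizing $\PBE_\Hs$ for any $\Hs$ made
of functions of the features, such as $\Hthr$ or the set defining the
Identifiable Bellman error of \cite{pww}.

\begin{theorem}\label{thm:lower}
Let $0<\gamma<1$, $c\ge\gamma$ and $0<\eps\le B$. There are two problems with the
same one-dimensional, convex, $B$-bounded class $\F$, with $c_d\le c$ and
approximation error $\eps$, such that every feature-based estimator has value
error at least $U/3$ on one of them. For fixed $\gamma$ and $c\le1$, the factor
$1/3$ improves to $1-o(1)$ as $\eps/B\to0$.
\end{theorem}

The construction amplifies an error along a chain, as in \cite{wang,jia}, and
hides its sign by aliasing, as in \cite{ajs}.

\begin{proof}
Let $m_k=\eps^2c^{2k}/(B\gamma^{k-1})^2$. Then $m_0<1$ and
$m_{k+1}/m_k=c^2/\gamma^2\ge1$, so there is a largest $n\ge0$ with
$\sum_{k\le n}m_k<1$. The states are $(k,\sigma)$ for $0\le k\le n+1$ and
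$\sigma=\pm1$. Layer $k\le n$ has mass $m_k$. Layer $n+1$ has the remaining mass,
which lies in $(0,m_{n+1}]$. Each layer splits its mass equally between its two
states. Define
\[
x(0,\sigma)=0,\qquad x(k,\sigma)=\sigma B\gamma^{k-1}\ \ (k\ge1),\qquad
\F=\{\theta x:|\theta|\le1\}.
\]

The problems are indexed by $\theta=\pm1$ and have one action. For $k\ge2$, state
$(k,\sigma)$ moves to $(k-1,\sigma)$, and state $(1,\sigma)$ moves to
$(0,\theta\sigma)$. These transitions have reward $0$ and discount $\gamma$.
State $(0,\sigma)$ moves to itself with reward $\sigma B/\gamma$ and discount $0$.

Each state has at most one predecessor with nonzero discount, and the mass of
that predecessor is at most $c^2/\gamma^2$ times its own. Hence $c_d\le c$. The
value function is $v_\theta=\theta x+r$, where the reward $r$ is supported on
layer $0$ and $\|r\|=\eps$. Every function of $x$ is constant on layer $0$, and
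so is orthogonal to $r$. The approximation error is therefore $\eps$.

The two states in layer $0$ have the same feature, so the observed law does not
depend on $\theta$. The estimator returns the same function $g$ of $x$ in both
problems, and
\[
\tfrac12\sum_{\theta=\pm1}\|g-v_\theta\|^2=\|g\|^2+\|x\|^2+\|r\|^2\ge\|v_1\|^2 .
\]
Layer $k\le n$ contributes $\eps^2c^{2k}$ to $\|v_1\|^2$, and
$|v_1|\ge\gamma^nB$ everywhere. So on one of the problems the error is at least
\[
M=\max\{\Gamma_n\eps,\ \gamma^nB\}\ge\tfrac13(\Gamma_n\eps+2\gamma^nB)\ge U/3 .
\]
If $c\le1$, then $\Gamma_{n+j}^2\le(1+\frac{j}{n+1})\Gamma_n^2$, so
$U\le\big(\sqrt{1+j/(n+1)}+2\gamma^j\big)M$ for all $j$. As $\eps/B\to0$ we have
$n\to\infty$, and $j=\lceil\sqrt n\rceil$ gives the last claim.
\end{proof}

The exponent $\beta$ in \eqref{eq:mult} is also optimal. In this example, for
$\eps\le B/2$ we have $\|x\|\ge\gamma^nB\sqrt{1-m_0}\ge\gamma^nB/2$, so
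$\Lambda\le2\gamma^{-n}$. The ratio of value error to $\eps$ is at least
$c^n=(\gamma^{-n})^\beta$, and $n$ can be made arbitrarily large.

The quantity $U$ has three regimes. Fix $c$ and $\gamma$, and let $\eps/B\to0$.
Balancing the two terms gives
\[
U=\begin{cases}
(1+o(1))\ \eps/\sqrt{1-c^2}&\text{if }c<1,\\[2pt]
(1+o(1))\ \eps\sqrt{\log(B/\eps)/\log(1/\gamma)}&\text{if }c=1,\\[2pt]
\Theta\big(\eps^{\alpha}B^{1-\alpha}\big),\quad
\alpha=\log(1/\gamma)/\log(c/\gamma),&\text{if }c>1.
\end{cases}
\]
Thus, for feature-based estimators, a multiplicative bound depending only on $c$
and $\gamma$ exists exactly when $c<1$. Beyond that point the error can still be
made to vanish with $\eps$, at a slower rate.

For $c\ne1$, summing the geometric series gives
$G_{n+1}\le\Gamma_n\sqrt{(1+c)/|1-c|}$. The bound in Corollary~\ref{cor:min}(a)
is therefore optimal up to a factor depending only on $c$, and up to an absolute
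constant when $c\ge2$.

\subsection{Lower Bound for Linear Projection Sets}

With $k$ features, $\Hthr$ has $k+1$ parameters. A subspace chosen without
knowledge of the dynamics needs dimension $k^{\Omega(1/(1-\gamma))}$ to give a
similar guarantee. The proof is in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:linear}
Fix an odd $p\ge3$ and $\gamma\in[1-1/p,1)$. For $k\ge p$, let $d$ be uniform on
$\mathcal S=\{-1,1\}^k$ and let $\F=\{s\mapsto\theta^\top s:\|\theta\|_1\le1\}$.
Let $\Hs_k$ be any subspaces with $\dim\Hs_k=o(k^p)$. For each $k$ there are two
problems with $c_d\le2^{p/2}$ and the same objective $\PBE_{\Hs_k}$, such that as
$k\to\infty$ both approximation errors tend to $0$ and the distance between the
two value functions tends to $p^{-1/2}$.
\end{proposition}

Any solution determined by $\PBE_{\Hs_k}$ has error at least
$\frac12p^{-1/2}-o(1)$ on one of these problems. By Corollary~\ref{cor:min}(a),
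the error of a minimizer of $\PBE_{\Hthr}$ tends to zero on both.

\section{An Algorithm Attaining the Optimal Bound}\label{sec:alg}

The gap between Corollary~\ref{cor:min}(a) and $U$ arises because the $\PBE$ need
not vanish anywhere on $\F$. We can close it by adding violated test functions
to the estimate, as in boosting for multicalibration \cite{multical}.

Fix $N\ge1$, $\eta>0$ and $v_0\in\F$. For $k=1,\dots,N$, do the following.
\begin{enumerate}
\item Set $v\leftarrow v_{k-1}$.
\item While some $h\in\Hs_v$ has $2\ip{\T v_{k-1}-v}{h}-\|h\|^2>\eta^2$, set
$v\leftarrow v+h$.
\item Set $v_k\leftarrow v$.
\end{enumerate}
Step 2 is the inner maximization of the $\PBE$ with a frozen target. The
procedure is feature-based whenever $\F$ consists of functions of the features.

\begin{theorem}\label{thm:alg}
Let $\F$ be any $B$-bounded class. The procedure makes at most
$N(\|\T0\|+2B)^2/\eta^2$ updates, and for every $0\le n\le N$,
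\[
\|v_N-v_\pi\|\le\Gamma_n\eps+2\gamma^nB+G_n\eta .
\]
If $\F$ is closed and convex, then $\Pi_\F\T v_{N-1}\in\F$ satisfies the same
bound.
\end{theorem}
\begin{proof}
At each state, an update moves $v$ toward a member of $\F$ without passing it.
So $\|v\|_\infty\le B$ throughout. Each update lowers $\|\T v_{k-1}-v\|^2$ by more
than $\eta^2$, and this quantity starts at no more than $(\|\T0\|+2B)^2$. This
bounds the number of updates.

Each pair $(\bar v,v)=(v_{k-1},v_k)$ satisfies \eqref{eq:small}. Fix $f\in\F$ and
start from $w_0=f$, for which $\|w_0-v_{N-n}\|_\infty\le2B$. The induction used
for \eqref{eq:induct} gives, for $j\le n$, functions $w_j$ with
\[
\|w_j-v_{N-n+j}\|_\infty\le2\gamma^jB,\qquad
\|w_j-v_\pi\|\le\Gamma_j\|f-v_\pi\|+G_j\eta .
\]
Taking $j=n$ and the infimum over $f$ proves the bound.

The last claim is immediate for $n=0$. For $n\ge1$, let $p=\Pi_\F\T w_{n-1}$.
The projection is nonexpansive, so $\|p-\Pi_\F\T v_{N-1}\|\le2\gamma^nB$. Since
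$\ip{\T w_{n-1}-p}{f-p}\le0$, Lemma~\ref{lem:obtuse} gives
\[
\|p-v_\pi\|\le\sqrt{\|f-v_\pi\|^2+c^2\|w_{n-1}-v_\pi\|^2}
\le\Gamma_n\|f-v_\pi\|+G_n\eta .\qedhere
\]
\end{proof}

With $N$ large and $\eta$ small, the bound approaches $U$. Hence, for all
parameters in Theorem~\ref{thm:lower}, the minimax value error of feature-based
estimation lies between $U/3$ and $U$.

\section{Extending the Bounds to Control}

Sections~\ref{sec:main} and~\ref{sec:alg} use $\T$ only through \eqref{eq:two},
and never use that it is affine. Consider the control operator of
\cite[Section 8]{pww},
\[
(\T_mq)(s,a)=\mathbb E\big[R+\gamma(S,A,S')\,m(q(S',\cdot))\mid S=s,A=a\big],
\]
where $m$ is the maximum or mellowmax. Let $q^*$ be its fixed point.

\begin{corollary}
Let $d(s,a)=d_b(s)b(a|s)>0$, where $d_b$ is stationary for a behavior policy with
$b(a|s)\ge b_{\min}>0$. Then Theorems~\ref{thm:main} and~\ref{thm:alg} and
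Corollaries~\ref{cor:min} and~\ref{cor:fixed} hold for classes of action-value
functions, with $\T_m$ and $q^*$ in place of $\T$ and $v_\pi$, and with
$c=\gamma/\sqrt{b_{\min}}$.
\end{corollary}
\begin{proof}
Both choices of $m$ satisfy $|m(y)-m(y')|\le\max_a|y_a-y'_a|$, which gives the
first inequality in \eqref{eq:two}. If $(S,A)\sim d$, then $S'\sim d_b$. By
Jensen's inequality,
\[
\|\T_mq-\T_mq^*\|^2\le\gamma^2\sum_{s}d_b(s)\max_a\,(q-q^*)(s,a)^2
\le\frac{\gamma^2}{b_{\min}}\|q-q^*\|^2 .\qedhere
\]
\end{proof}

\section{Conclusion}

Once the projection set contains thresholded differences of value functions, the
generalized $\PBE$ has a value error guarantee for any value class and any
positive weighting. The resulting rates are optimal among feature-based
estimators. Two questions remain.

\textbf{Can the thresholded objective be optimized efficiently?}
The inner problem is not concave in $(\theta,t)$, even for linear features.
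Theorem~\ref{thm:alg} bounds the number of inner maximizations but not their
cost.

\textbf{How much reweighting is worthwhile?}
For fixed $c>1$, the exponent $\alpha$ tends to zero as $\gamma\to1$, and no
identifiable choice of $\Hs$ prevents this. Partial corrections to the weighting
can lower $c$ at the price of variance. Our bounds quantify the benefit even when
$c$ remains above one, but we have not analyzed that trade-off.

\appendix

\section{Proofs for Sections~\ref{sec:contract} and~\ref{sec:lower}}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:contract}(c)]
Let $\F=\operatorname{span}(z)$, and define $g$ and $K$ from $z$ as in the proof
of part (a) or (b). The solution is the multiple $v$ of $z$ with
$\ip{v-v_\pi}{g}=0$. Choose the reward so that $v_\pi=g$. Then
$\|v-v_\pi\|=\|g\|\tan\vartheta$ and $\eps=\|g\|\sin\vartheta$, so the ratio
equals $K$ whenever $K>1$. It remains to make $K$ approach each constant.

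\textbf{Step 1: the constant $C_2$.} Take two states that swap at every step,
with discount $c<1$, uniform $d$, $\Hs=\R^2$ and $z=(1,c)$. Then $h$ is
proportional to $(1,0)$ and $g$ to $(1,-c)$, so $K=C_2$.

\textbf{Step 2: extremal matrices for $C_0$ and $C_1$.} We first let an arbitrary
matrix $Q$ on Euclidean $\R^2$, with $\|Q\|\le c$, play the role of $P$. Let
$z=(1,0)$. For $C_0$, give $Q$ the first row $(m,\sqrt{c^2-m^2})$ and a zero
second row. Then $\ip{Qz}{z}=m\le\nu$ and $g=(1-m,-\sqrt{c^2-m^2})$, so $K=C_0$.

For $C_1$, let $c\ge1$, $\Hs=\R^2$ and $K=C_1$, so that $(1-\nu)K^2=cK+1$. Define
\[
u=\big(K^{-1},\sqrt{1-K^{-2}}\big),\qquad h=\frac{u+cz}{K},\qquad
g=K\|h\|^2u,\qquad y=\frac{h-g}{c\|h\|}.
\]
Then $\ip{z}{h}=1-\nu$ and $\ip{z}{g}=\|h\|^2$. Identity \eqref{eq:invert} gives
$\|y\|=1$. Further,
\[
\|z-h\|^2\le\nu^2+K^{-2}\le\nu^2+1-\nu\le c^2,\qquad
\ip{h}{z-h}=\ip{h-g}{z}=c\|h\|\ip{y}{z}.
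\]
It follows that for all real $a,b$,
\[
\big\|a\,ch/\|h\|+b(z-h)\big\|^2\le c^2\big(a^2+2ab\ip{y}{z}+b^2\big)
=c^2\|ay+bz\|^2 .
\]
So there is a $Q$ with $\|Q\|\le c$, $Qy=ch/\|h\|$ and $Qz=z-h$. Since
$\ip{Q^\top h}{y}=c\|h\|\ge\|Q^\top h\|$, we get $Q^\top h=c\|h\|y=h-g$. Thus
$\ip{Qz}{z}=\nu$, $(I-Q)z=h$ and $(I-Q^\top)h=g$, and the factor is $C_1$.

\textbf{Step 3: realizing $Q$ by a Markov chain.} Replace $Q$ by $(1-\zeta)Q$ for
a small $\zeta>0$. This changes the factor arbitrarily little, and ensures
$\|Q\|<c$ and $0<\ip{Qz}{z}<\nu$. Put $A=Q^\top/c$ and $D=(I-A^\top A)^{1/2}$.

Take states $(j,i)$ for $0\le j\le N$ and $i\in\{1,2\}$, with
$d(j,i)\propto(c/\gamma)^{2j}$. State $(j,i)$ moves to $(j-1,i)$ with discount
$\gamma$, and layer $0$ terminates. Use the orthonormal coordinates
$\xi_j=(\sqrt{d(j,i)}\,v(j,i))_{i}\in\R^2$. In these coordinates
$(P^*\xi)_j=c\,\xi_{j+1}$, with $\xi_{N+1}=0$, so $c_d=c$.

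Define $J\omega=(DA^j\omega)_{j=0}^N$ for $\omega\in\R^2$. This is the standard
shift model of a contraction, truncated at $N$. Telescoping gives
$\|J\omega\|^2=\|\omega\|^2-\|A^{N+1}\omega\|^2$. Moreover,
$P^*J\omega-JQ^\top\omega$ vanishes outside layer $N$, where it equals
$-cDA^{N+1}\omega$. Since $\|A\|<1$, as $N\to\infty$ we have
\[
J^*J\to I,\qquad\|P^*J-JQ^\top\|\to0,\qquad J^*PJ\to Q .
\]
Let $\F=\operatorname{span}(Jz)$, and for $C_1$ let $\Hs=J\R^2$. For large $N$ we
have $c_{\F,d}\le\nu$, so Assumption~\ref{ass:one} holds. Also
$\Pi_\Hs LJz=Jh_N$ with $h_N=(J^*J)^{-1}J^*LJz\to(I-Q)z$, and
$\|L^*J-J(I-Q^\top)\|\to0$. In both cases the factor $K$ of the chain therefore
converges to that of $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The parities $\chi_E(s)=\prod_{i\in E}s_i$ with $|E|=p$ are orthonormal, so
$\sum_E\|\Pi_{\Hs_k}\chi_E\|^2\le\dim\Hs_k$. Choose $E$ with
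\[
\|\Pi_{\Hs_k}\chi_E\|^2\le\dim\Hs_k\Big/\binom kp=o(1).
\]
Let $z(s)=p^{-1}\sum_{i\in E}s_i$, so that $z\in\F$ and $\|z\|=p^{-1/2}$. Put
$w=z-\chi_E/p$. If $|z(s)|=1$, then $\chi_E(s)=z(s)$ because $p$ is odd.
Otherwise $|z(s)|\le1-2/p$. In both cases $|w(s)|\le1-1/p\le\gamma$.

From state $s$, draw a random sign with mean $w(s)/\gamma$. Give this sign to all
coordinates in $E$, and draw the other coordinates uniformly. Use the constant
discount $\gamma$. Then $Pz=w$, so $Lz=\chi_E/p$. Each transition probability is
at most $2^pd(s')$, so Jensen's inequality gives $\|Pg\|_\infty\le2^{p/2}\|g\|$
for all $g$. Hence $c_d\le2^{p/2}$, and
\[
\|L^{-1}g\|\le\|g\|+\sum_{j\ge1}\gamma^{j-1}\|Pg\|_\infty
\le\Big(1+\frac{2^{p/2}}{1-\gamma}\Big)\|g\| .
\]
Take the rewards $r_1=\chi_E/p$ and $r_2=\Pi_{\Hs_k}r_1$. They have the same
projection onto $\Hs_k$, so they define the same objective. The first problem has
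value function $z\in\F$. The second has value function $L^{-1}r_2$, whose norm
tends to zero, and $0\in\F$.
\end{proof}

\section{Comparison with Known Bounds}

\begin{center}\small
\begin{tabular}{p{2.3cm}p{2.7cm}p{4.7cm}p{4.6cm}}
\toprule
Result & Class & Key condition & Guarantee\\
\midrule
\cite{tvr97,tvr99} & linear & $c<1$ & $\eps/\sqrt{1-c^2}$\\
\cite{pww} & convex & $c_{\F,d}<1$ & Equation~\eqref{eq:old}\\
\cite{ajs} & linear & $\sigma_{\min}(\Pi_\F L|_\F)>0$ &
$\eps\sqrt{1+\|\Pi_\F P\|^2/\sigma_{\min}^2}$\\
\cite{bvft} & finite & bounded transition densities & in terms of maximum-norm
approximation error\\
\cite{vk} & closed convex & reweighting so that $c<1$ & $\eps/(1-c)$\\
\cite{vsk} & finite & coercivity or reweighting & a multiple of $\eps$\\
\midrule
Theorem~\ref{thm:contract} & closed convex & Assumption~\ref{ass:one} &
$C_0\eps$, $C_1\eps$, $C_2\eps$; optimal\\
Corollary~\ref{cor:min} & arbitrary & $\gamma<1$ &
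$O_{c,\gamma}(\Lambda^\beta)\,\eps$ for $c>1$; optimal exponent\\
Theorem~\ref{thm:alg} & any bounded & $\gamma<1$ &
$U$; optimal within a factor $3$\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
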